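\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\PoE}{\mathsf{PoE}}
\newcommand{\Unif}{\mathrm{Unif}}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}

\title{The Price of Explainability with Few Non-Convex Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear information design with an $m$-dimensional state, an absolutely continuous prior, and a finite number $K$ of signals. Chen, Lin, Tang and Tucker-Foltz proved that, for $K\ge m+1$, policies that send every signal on a convex set retain exactly $1/(m+1)$ of the optimal payoff in the worst case. We extend their theorem to an exact trade-off. If $r$ signals may be non-convex, the price of explainability is
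\[
\min_{1\le k\le K}\min\Big\{1,\frac{\lceil k/(m+1)\rceil+r}{k}\Big\},
\]
which equals $\min\{1,\frac1{m+1}+\frac rK\}$ when $m+1$ divides $K$. Each non-convex signal needs only two convex pieces. Indeed, in every dimension, every finite policy has a deterministic equivalent that sends each signal on a union of at most two convex polytopes. If different cells of a convex partition may share a signal, then $K$ cells retain a fraction $\lfloor K/2\rfloor/K$ of the optimum, whatever the dimension. Finally, for the uniform prior and $K\ge m+1$, we raise the guarantee for axis-aligned rectangular policies to $5^{-m}/(2m+1)$. The previous guarantee was below $(m+1)^{-(m+1)}$, and ours is optimal up to the base of the exponential.
\end{abstract}

\section{Introduction}

In information design \citep{KG11}, a designer commits to a rule that turns the state of the world into a signal, and a receiver acts on that signal. The best rule may randomize, or pool states that have little in common, which makes it hard to describe. \citet{CLTT26} measured the cost of ruling this out when the designer's payoff depends only on the posterior mean. They call a policy explainable if it partitions $[0,1]^m$ into convex cells and announces the cell containing the state. Their main theorem says that the \emph{price of explainability} (PoE), the worst-case ratio between the best explainable and the best unrestricted payoff with $K\ge m+1$ signals, is $1/(m+1)$. On the line this is $1/2$.

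Their bound is tight, and it vanishes as the dimension grows. The following informal example, modeled on their worst-case instance, shows where the loss comes from.

\begin{example}\label{ex:intro}
An agency certifies workers who have two skills. The workers form three small clusters, at the corners of a triangle. There are three employers, each of whom wants a pool whose average skills equal a given point just inside one corner. Such a pool consists mostly of one cluster, but it needs a few workers from each of the other two. If the pool is convex, it therefore covers the center of the triangle. Two pools cannot both do so. Hence convex certificates serve only one employer, although unrestricted certificates can serve all three.
\end{example}

How much convexity must be given up to recover the loss? On the line, some optimal policy sends each signal on at most two intervals \citep{KMS21,ABSY23}. In dimension $m$, each signal must meet $m+1$ moment constraints, so one might expect the number of convex pieces per signal to grow with $m$. We show that two pieces still suffice, and we compute the worst-case value of allowing any given number of signals to be non-convex.

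\subsection{Our Contributions}

Throughout, the prior is absolutely continuous with full support on $[0,1]^m$, utilities are nonnegative, and the number of signals is finite.

\textbf{Overview of Results.}
\begin{itemize}
\item[(1)] We determine the PoE for all $m$, $K$ and $r$, where $r$ is the number of signals allowed to be non-convex (Theorem~\ref{thm:main}). The case $r=0$, $K\ge m+1$ is the theorem of \citet{CLTT26}. Our guarantee uses non-convex signals with only two convex pieces. The matching upper bound holds even if those signals are arbitrary. Behind the guarantee is a representation theorem: every finite policy, optimal or not, can be implemented with two convex pieces per signal (Theorem~\ref{thm:two}).

\item[(2)] Suppose that the designer draws $N$ convex cells and may attach the same signal to several of them. She can match the $K$-signal optimum in every instance if and only if $N\ge 2K-\lceil K/(m+1)\rceil$. For $N\le 2K-2$ she retains at least $\lfloor N/2\rfloor/K$ of it, and this is tight when $m\ge K-1$ (Theorem~\ref{thm:cells}). So with the same number $K$ of cells as in \citet{CLTT26}, sharing signals replaces $1/(m+1)$ by a guarantee of about $1/2$.

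\item[(3)] For rectangular policies under the uniform prior, we improve the bound of \citet{CLTT26} without changing their model. Their guarantee is zero for $K\le4^m$ and is always below $(m+1)^{-(m+1)}$, while their upper bound is $O(\sqrt m\,(2/e)^m)$. We prove the guarantee $5^{-m}/(2m+1)$ for every $K\ge m+1$, so the PoE is $2^{-\Theta(m)}$ in this range. For $2\le K\le m$ it is zero (Theorem~\ref{thm:rect}).
\end{itemize}

\textbf{Overview of Techniques.}
A natural way to build a convex partition is to give each signal an affine score and send the signal that scores highest. One would like to tune the scores, by a fixed-point argument, until every signal has a prescribed probability and mean. This fails because the partition jumps when two scores coincide. We remove the jumps by giving each signal its own lattice of permitted slopes in the first coordinate. A score passes continuously from one permitted slope to the next as a single hinge slides across the cube. Two signals then never tie on a set of positive probability, and Brouwer's theorem applies. The hinge divides each signal into its two convex pieces.

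For the upper bound, we line up copies of Example~\ref{ex:intro} at rapidly decreasing probability scales, placed so that no copy gains much by borrowing states from another. For rectangles, we select one posterior mean in each cell of a randomly shifted geometric grid, and we bound the probability of the discarded means by Jensen's inequality.

\subsection{Additional Related Work}

\paragraph{Explainable information design.}
The closest work is \citet{CLTT26}. We take from it the plan of converting an extremal policy one convex part at a time, and the use of a simplex in the worst-case instance. For the uniform prior on the line, \citet{BCC26} showed that the PoE of interval partitions is $1/2$ for $K=2$ and $2/3$ for $K\ge3$. Both papers require all signals to be convex.

\paragraph{Partitions with prescribed moments.}
In one dimension, optimal policies can be taken to be bi-pooling \citep{KMS21,ABSY23}, or laminar when the receiver has private information \citep{CS21}. For $m=1$, our PoE lower bound can also be derived from bi-pooling. In higher dimensions, \citet{KMSW24} proved that finitely supported extreme points split into convex parts with at most $m+1$ signals each. Lemma~\ref{lem:small} is a version of their result. \citet{BGMN26} and \citet{W26} identify the extreme vectors of means, for fixed signal probabilities, with hierarchical power diagrams. Lemma~\ref{lem:blocks} uses the same recursion on supporting hyperplanes. Our new step, Lemma~\ref{lem:hinge}, treats the interior points at which this recursion stops.

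Deterministic implementation, with no control on shapes, goes back to \citet{DWW51}, and power diagrams with prescribed masses to \citet{AHA98}. \citet[Section~12]{E26} selects partitions with prescribed polynomial moments by adding a cost to the scores. In a Gaussian setting, \citet[Appendix~B]{HST26} obtain convex cells after adding dimensions. Our pieces are polytopes in the original state space.

\paragraph{Explainable clustering.}
Letting cells share a signal parallels the use of decision trees with more leaves than clusters \citep{FMR20,MS22}. The shifted grid in Section~\ref{sec:rect} is a multiplicative form of the shifting technique of \citet{HM85}.

\section{Preliminaries}

\paragraph{The information design environment.}
An instance $\mathcal I=(F,u)$ consists of an absolutely continuous prior $F$ with full support on $\Theta=[0,1]^m$ and an upper semicontinuous utility $u:\Theta\to[0,1]$. A policy $\pi$ with a finite signal set $S$ sends signal $i$ in state $\theta$ with probability $\pi_i(\theta)$. We identify policies that agree almost everywhere, and we discard signals of probability zero. Write $\hat\theta=(1,\theta)\in\R^{m+1}$. The probability $p_i$ and posterior mean $\mu_i$ of signal $i$ are given by its \emph{moment vector}
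\[
z_i(\pi)=\int\hat\theta\,\pi_i(\theta)\dd F(\theta)=p_i\hat\mu_i .
\]
The designer's payoff is $U(\pi)=\sum_ip_iu(\mu_i)$. Two policies are \emph{equivalent} if they have the same moment vectors. Let $\OPT_{\mathcal I}(K)$ be the supremum of $U$ over policies with at most $K$ signals. Instances with $\OPT_{\mathcal I}(K)=0$ are omitted from all ratios. All polytopes are convex.

\paragraph{Explainable policies.}
We distinguish two simple shapes of signal.

\begin{definition}[Convex and two-piece signals]
Signal $i$ is \emph{convex} if $\pi_i$ is the indicator of a convex set. It is \emph{two-piece} if, for some $t$, $\pi_i$ is the indicator of the union of a polytope in $\{\theta_1\le t\}$ and a polytope in $\{\theta_1\ge t\}$. Either polytope may be empty.
\end{definition}

\begin{definition}[Price of explainability]
Let $\OPT^r_{\mathcal I}(K)$ be the supremum of $U$ over policies with at most $K$ signals, at most $r$ of which are not convex. Define
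\[
\PoE_m(K,r)=\inf_{\mathcal I}\frac{\OPT^r_{\mathcal I}(K)}{\OPT_{\mathcal I}(K)} .
\]
\end{definition}

For $r=0$ these are the convex-partitional policies of \citet{CLTT26}.

\section{Price of Explainability with Few Non-Convex Signals}

\subsection{Tight Characterization of PoE}

For integers $m,K\ge1$ and $r\ge0$, let
\[
\rho_m(K,r)=\min_{1\le k\le K}\min\Big\{1,\frac{\lceil k/(m+1)\rceil+r}{k}\Big\}.
\]

\begin{theorem}[Exact trade-off]\label{thm:main}
For all $m,K\ge1$ and $r\ge0$, we have $\PoE_m(K,r)=\rho_m(K,r)$. More precisely:
\begin{itemize}
\item \textbf{Lower bound.} In every instance, every policy $\pi$ with at most $K$ signals can be converted into a deterministic policy with at most $K$ signals and payoff at least $\rho_m(K,r)U(\pi)$. Each of its signals is sent on one polytope, except for at most $r$ two-piece signals.
\item \textbf{Upper bound.} For every $\varepsilon>0$ there is an instance in which every finite policy with at most $r$ non-convex signals earns at most $(\rho_m(K,r)+\varepsilon)\OPT_{\mathcal I}(K)$, however many convex signals it uses.
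\end{itemize}
\end{theorem}

For $r=0$ the formula gives $1/\min\{K,m+1\}$. This recovers Theorems~3.1 and~4.1 of \citet{CLTT26} and also covers $K\le m$. If $m+1$ divides $K$, the outer minimum is attained at $k=K$, so
\[
\PoE_m(K,r)=\min\Big\{1,\frac1{m+1}+\frac rK\Big\}.
\]
For general $K$, the PoE equals $1$ exactly when $r\ge K-\lceil K/(m+1)\rceil$. The main ingredient is the construction behind the next theorem, which does not involve $u$.

\begin{theorem}[Two pieces suffice]\label{thm:two}
Under an absolutely continuous prior on $[0,1]^m$, every policy with finitely many signals is equivalent to a deterministic policy whose signals are all two-piece. Any one prescribed signal can be made convex.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:two}}

We consider policies on a polytope $P\subseteq\Theta$, integrating against $F$ restricted to $P$ without normalizing. Let $Z(P,S)$ be the set of vectors $(z_i(\pi))_{i\in S}$ of such policies; here signals of probability zero are allowed. This set is convex and compact, being a weak$^*$-continuous linear image of a weak$^*$-compact convex subset of $L^\infty(F)^S$. It lies in the affine space
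\[
A(P,S)=\Big\{z\in(\R^{m+1})^S:\sum\nolimits_i z_i=\int_P\hat\theta\dd F\Big\}.
\]
We call $z$ \emph{interior} if $Z(P,S)$ contains a neighborhood of $z$ in $A(P,S)$. For any vectors $a_i\in\R^{m+1}$, maximizing state by state gives
\begin{equation}\label{eq:support}
\max_{z\in Z(P,S)}\sum_i a_i\cdot z_i=\int_P\max_i\,a_i\cdot\hat\theta\dd F .
\end{equation}
A policy attains this maximum exactly when, almost everywhere, it sends only signals that maximize $a_i\cdot\hat\theta$.

\paragraph{Reduction to interior points.}
Every policy splits into parts on which its moments can be perturbed freely.

\begin{lemma}\label{lem:blocks}
Let $\pi$ be a policy on $P$ whose signals all have positive probability. There are partitions of $S$ into sets $S_g$, and of $P$ into polytopes $P_g$ with null overlaps, such that only signals in $S_g$ are sent on $P_g$, and $(z_i(\pi))_{i\in S_g}$ is interior to $Z(P_g,S_g)$.
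\end{lemma}

We call the pairs $(P_g,S_g)$ \emph{blocks}.

\begin{proof}
Use induction on $|S|$. If $z(\pi)$ is interior, as it is when $|S|=1$, take a single block. Otherwise $z(\pi)$ maximizes over $Z(P,S)$ a linear function $\sum_ia_i\cdot z_i$ that is not constant on $A(P,S)$. The $a_i$ are then not all equal. Group the signals by the value of $a_i$, and give each group the polytope in $P$ on which its affine function $a_i\cdot\hat\theta$ is maximal. Two of these polytopes meet only within a hyperplane. By the equality case of \eqref{eq:support}, each polytope carries only the signals of its own group. Each group is smaller than $S$, so the induction hypothesis applies to it.
\end{proof}

\paragraph{Scores with a sliding hinge.}
We now implement an interior point.

\begin{lemma}\label{lem:hinge}
Let $z$ be interior to $Z(P,S)$ and let $i_0\in S$. Then $z=z(\pi)$ for a deterministic policy $\pi$ on $P$ in which $i_0$ is sent on one polytope and every other signal is two-piece.
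\end{lemma}

\begin{proof}
Write $S=\{0,\dots,k-1\}$ with $i_0=0$. We may assume $k\ge2$. The sets $\Lambda_i=\mathbb Z+i/k$, $i\in S$, are pairwise disjoint. Given $i\ge1$ and $\sigma\in\R$, write $\sigma=b+t$ with $b\in\Lambda_i$ and $t\in[0,1)$, and put
\[
h_{i,\sigma}(x)=bx+\max\{0,\,x-1+t\},\qquad x\in[0,1].
\]
This function has three properties.
\begin{itemize}
\item[(a)] It is the maximum of two affine functions, whose slopes $b$ and $b+1$ lie in $\Lambda_i$.
\item[(b)] It is continuous in $\sigma$, because it equals $bx$ at $t=0$ and tends to $(b+1)x$ as $t\uparrow1$.
\item[(c)] It satisfies $|h_{i,\sigma}(x)-\sigma x|=|\max\{0,x-1+t\}-tx|\le1$.
\end{itemize}
Let $a=(a_1,\dots,a_{k-1})\in(\R^{m+1})^{k-1}$ and $a_0=0$. Let $\sigma_i$ be the coefficient of $\theta_1$ in $a_i\cdot\hat\theta$. Define the scores
\[
g_0^a(\theta)=0,\qquad
g_i^a(\theta)=a_i\cdot\hat\theta-\sigma_i\theta_1+h_{i,\sigma_i}(\theta_1)\quad(i\ge1),
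\]
and let $\pi^a$ send the signal with the highest score. By (a), affine pieces of different scores have different slopes in $\theta_1$. So for \emph{every} $a$, ties are confined to finitely many hyperplanes and have probability zero. Hence $\pi^a$ is well defined, and by (b) and dominated convergence the map
\[
\Psi(a)=\big(z_i(\pi^a)-z_i\big)_{i=1}^{k-1}
\]
is continuous.

We show that $\Psi$ has a zero. By (c), if $\pi^a$ sends $i$ at $\theta$, then $a_i\cdot\hat\theta\ge\max_ja_j\cdot\hat\theta-2$. Therefore
\[
\sum_ia_i\cdot z_i(\pi^a)\ge\int_P\max_j\,a_j\cdot\hat\theta\dd F-2 .
\]
Since $z$ is interior, there is $\gamma>0$ such that, for every $a\ne0$, adding $\gamma a_i/\|a\|$ to $z_i$ for $i\ge1$ and adjusting $z_0$ to preserve the sum gives a point of $Z(P,S)$. By \eqref{eq:support}, the last integral is thus at least $\sum_ia_i\cdot z_i+\gamma\|a\|$. It follows that
\[
a\cdot\Psi(a)\ge\gamma\|a\|-2>0\qquad\text{when }\|a\|=R:=3/\gamma .
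\]
If $\Psi$ had no zero, then by Brouwer's theorem $a\mapsto-R\Psi(a)/\|\Psi(a)\|$ would have a fixed point in the ball of radius $R$. That point would satisfy $\|a\|=R$ and $a\cdot\Psi(a)<0$, a contradiction. So $\Psi(a)=0$ for some $a$. The moment vectors have a fixed sum, so $z_0(\pi^a)=z_0$ as well.

Finally, signal $i$ is sent on $\{\theta\in P:g_i^a(\theta)\ge g_j^a(\theta)\text{ for all }j\}$. On each side of its own hinge, $g_i^a$ is affine, while each $g_j^a$ is a maximum of affine functions. So on each side this set is a polytope. The score $g_0^a$ has no hinge, so signal $0$ is sent on one polytope.
\end{proof}

Theorem~\ref{thm:two} follows by applying Lemma~\ref{lem:hinge} in each block given by Lemma~\ref{lem:blocks}.\qed

\subsection{Proof of Theorem~\ref{thm:main}: Lower Bound Part}

We first make the blocks small, then show how to keep any chosen subset of the signals, and finally choose the subset.

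\begin{lemma}[after \citealp{KMSW24}]\label{lem:small}
Every finite policy can be replaced, without adding signals or lowering the payoff, by one whose blocks have at most $m+1$ signals each.
\end{lemma}

\begin{proof}
Fix the means $\mu_i$ of the policy. The set $Q=\{q\in\R^S:(q_i\hat\mu_i)_i\in Z(\Theta,S)\}$ is nonempty, compact and convex. So some extreme point $q$ maximizes $\sum_iq_iu(\mu_i)$ over $Q$. Take a policy implementing $q$, discard its null signals, and apply Lemma~\ref{lem:blocks}. If a block had more than $m+1$ signals, there would be a nonzero $c$ supported on those signals with $\sum_ic_i\hat\mu_i=0$. Interiority would give $q\pm\varepsilon c\in Q$ for small $\varepsilon>0$, contradicting extremality.
\end{proof}

\begin{lemma}\label{lem:keep}
Let $\pi$ be a policy on $P$ with signal set $S$, and let $\emptyset\ne J\subseteq S$. There is a deterministic policy on $P$ with the following properties.
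\begin{itemize}
\item It uses the signals in $J$ and, if $J\ne S$, at most one further signal $*$.
\item Each $i\in J$ keeps its mean $\mu_i$ and has probability at least $p_i$.
\item The signal $*$, if used, and at least one signal in $J$ are each sent on one polytope. The other signals are two-piece.
\end{itemize}
\end{lemma}

\begin{proof}
Consider the points $z\in Z(P,J\cup\{*\})$ with $z_i=q_i\hat\mu_i$ and $q_i\ge p_i$ for all $i\in J$. They form a compact set, which is nonempty because the signals outside $J$ can be merged into $*$. Choose such a point maximizing $\sum_{i\in J}q_i$. If $J=S$, then $*$ has probability zero. Implement $z$, discard $*$ if it is null, and apply Lemma~\ref{lem:blocks}. If $*$ shared a block with some $i\in J$, interiority would let us move $\varepsilon\hat\mu_i$ from $z_*$ to $z_i$, contradicting maximality. So $*$ is alone in its block. Now apply Lemma~\ref{lem:hinge} in every block.
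\end{proof}

\paragraph{Choosing the signals to keep.}
Apply Lemma~\ref{lem:small} to $\pi$. Number the resulting $n\le K$ signals so that their contributions $v_i=p_iu(\mu_i)$ satisfy $v_1\ge\dots\ge v_n$, and set $v_{n+1}=0$. Call the first signal of each block its \emph{leader}. Let $J$ consist of all leaders and the first $r$ other signals, or all other signals if there are fewer than $r$.

Apply Lemma~\ref{lem:keep} in each block $(P_g,S_g)$ to the set $J\cap S_g$. The block then uses at most $|S_g|$ signals, and at most $|J\cap S_g|-1$ of them need two pieces. In total there are at most $K$ signals, and at most $r$ need two pieces.

The signals $1,\dots,k$ meet at least $\lceil k/(m+1)\rceil$ blocks, and they include the leader of every block they meet. Hence
\[
|J\cap\{1,\dots,k\}|\ge\min\{k,\lceil k/(m+1)\rceil+r\}\ge\rho_m(K,r)\,k .
\]
Since $u\ge0$, the payoff of the new policy is at least
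\[
\sum_{i\in J}v_i=\sum_{k=1}^n(v_k-v_{k+1})\,|J\cap\{1,\dots,k\}|
\ge\rho_m(K,r)\sum_{i=1}^nv_i\ge\rho_m(K,r)\,U(\pi).
\]
This proves the lower bound.\qed

\subsection{Proof of Theorem~\ref{thm:main}: Upper Bound Part}\label{sec:upper}

Fix $k\ge1$, let $G=\lceil k/(m+1)\rceil$, and write $k=k_1+\dots+k_G$ with $1\le k_g\le m+1$. We construct an instance with a small parameter $\tau>0$. Constants in $O(\cdot)$ depend only on $m$ and $k$.

\paragraph{The geometry.}
Take a full-dimensional simplex $T$ with vertices $x_0,\dots,x_m$, and let $d=\sum_{j=1}^m(x_0-x_j)$. Translation by $d$ lowers each of the barycentric coordinates $1,\dots,m$ by one. Put $T_g=T-3gd$ for $g=1,\dots,G$. After a common scaling and translation, these simplices lie in the interior of $\Theta$. Let $x_{g,j}$ be the vertices of $T_g$, and let $\lambda_{g,j}$ be its barycentric coordinates, viewed as affine functions on $\Theta$. Then
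\[
\lambda_{g,j}\le-2\ \text{ on }T_h\qquad\text{whenever }h<g\text{ and }j\ge1 .
\]
Let $L$ bound every $|\lambda_{g,j}|$ on $\Theta$. None of this depends on $\tau$.

Set $\eta=\tau^{4G}$. Let $B_{g,j}\subset\Theta$ be disjoint balls centered at the $x_{g,j}$. Their common radius $\delta\le\tau$ is so small that, on each ball, every $\lambda_{h,l}$ is within $\eta$ of its value at the center. Define
\[
E_g=\bigcup_{h<g}\bigcup_jB_{h,j},\qquad D_g=\Theta\setminus\bigcup_{h\le g}\bigcup_jB_{h,j}.
\]
The sets $E_g,B_{g,0},\dots,B_{g,m},D_g$ partition $\Theta$. Checking each of them gives
\begin{equation}\label{eq:pointwise}
\lambda_{g,j}\le\eta+\one_{B_{g,j}}-\one_{E_g}+L\one_{D_g}\qquad(j\ge1).
\end{equation}

\paragraph{The instance.}
For $0\le i<k_g$, let $\mu_{g,i}$ be the mean of
\[
\nu_{g,i}=\big(1-(m+1)\tau^2-\eta\big)\Unif(B_{g,i})+\tau^2\sum_{j=0}^m\Unif(B_{g,j})+\eta\,\Unif(\Theta).
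\]
We call these $k$ points \emph{targets}. They satisfy
\begin{equation}\label{eq:targets}
\lambda_{g,i}(\mu_{g,i})=1-O(\tau^2),\qquad\lambda_{g,j}(\mu_{g,i})=\tau^2+O(\tau^4)\quad(j\ne i),
\end{equation}
so they are distinct for small $\tau$. Let $w_g=w\tau^{4(g-1)}$, and set $p_{g,0}=w_g$, $p_{g,i}=\tau w_g$ for $1\le i<k_g$, and $p_{g,i}=0$ for $i\ge k_g$. Here $w=1-O(\tau)$ makes these numbers sum to one. Let $\kappa$ be the smallest positive $p_{g,i}$. Define
\[
F=\sum_g\sum_{i<k_g}p_{g,i}\nu_{g,i},\qquad u(\mu_{g,i})=\kappa/p_{g,i},\qquad u=0\text{ elsewhere}.
\]
The prior is absolutely continuous with full support, and $u$ is upper semicontinuous with values in $[0,1]$. Announcing the mixture component uses $k$ signals and earns $k\kappa$. Since $\eta=O(\tau^4w_g)$ for every $g$,
\begin{equation}\label{eq:masses}
F(D_g)=O(\tau^4w_g),\qquad F(B_{g,j})\le p_{g,j}+O(\tau^2w_g).
\end{equation}

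\begin{lemma}\label{lem:hard}
Let $\tau$ be small enough in terms of $m$ and $k$. Every finite policy $\pi$ in this instance has, for some $0\le n\le k$, a set of $n$ signals whose means are distinct targets, such that at most $G$ of these signals are convex and $U(\pi)\le(n+O(\tau))\kappa$.
\end{lemma}

\begin{proof}
We describe a signal $s$ by the measure $\nu=\pi_sF\le F$. If it has probability $q$ and mean $\mu$, then $\int\lambda\dd\nu=q\lambda(\mu)$ for every affine $\lambda$. Put $R_{g,0}=B_{g,0}\cup E_g$, and $R_{g,j}=B_{g,j}$ for $j\ge1$. Call a signal with mean $\mu_{g,i}$ \emph{spanning} if $\nu(R_{g,j})>0$ for all $j=0,\dots,m$.

\emph{Step 1: each target contributes at most $(1+O(\tau))\kappa$.}
Merge all signals with mean $\mu_{g,i}$ into one signal $\nu$ of probability $q$. If $i\ge1$, integrate \eqref{eq:pointwise} with $j=i$. By \eqref{eq:targets} and \eqref{eq:masses},
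\[
(1-O(\tau^2))\,q\le F(B_{g,i})+LF(D_g)\le(1+O(\tau))\,p_{g,i}.
\]
If $i=0$, integrate \eqref{eq:pointwise} with $j=1$. Since $\lambda_{g,1}(\mu_{g,0})\ge\eta$, this gives $\nu(E_g)\le F(B_{g,1})+LF(D_g)=O(\tau w_g)$. Therefore
\[
q\le\nu(E_g)+\sum_jF(B_{g,j})+F(D_g)\le(1+O(\tau))\,p_{g,0}.
\]
In both cases $q\,u(\mu_{g,i})\le(1+O(\tau))\kappa$.

\emph{Step 2: non-spanning signals contribute $O(\tau)\kappa$ in total.}
Suppose that a signal has mean $\mu_{g,i}$ and $\nu(R_{g,j})=0$ for some $j\ge0$. Then $\lambda_{g,j}\le\eta+L\one_{D_g}$ holds $\nu$-almost everywhere. By \eqref{eq:targets}, $\lambda_{g,j}(\mu_{g,i})-\eta\ge\tau^2/2$, so $q\le2L\tau^{-2}\nu(D_g)$. For fixed $g$, all such signals together thus have probability at most $2L\tau^{-2}F(D_g)=O(\tau^2w_g)$. Their utility is at most $\kappa/(\tau w_g)$. Summing over $g$ proves the claim.

\emph{Step 3: for each $g$, at most one spanning signal is convex.}
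Let $C$ be the convex set of such a signal, and choose $y_j\in C\cap R_{g,j}$ for each $j$. For $j\ge1$, the vertex $x_{g,j}$ is within $\delta$ of $C$. The same holds for $x_{g,0}$ if $y_0\in B_{g,0}$. If instead $y_0\in E_g$, then $\lambda_{g,j}(y_0)<0$ for all $j\ge1$, so
\[
x_{g,0}=\frac1{\lambda_{g,0}(y_0)}\Big(y_0-\sum_{j\ge1}\lambda_{g,j}(y_0)\,x_{g,j}\Big)
\]
is a convex combination of points within $\delta$ of $C$. In either case, all of $T_g$ lies within $\delta$ of $C$.

Let $c$ be the centroid of $T_g$. For small $\tau$, the simplex contains the ball of radius $2\delta$ around $c$. If $c$ were not in the interior of $C$, then $C$ would lie in a halfspace with $c$ on its boundary, and some point of this ball would be at distance at least $2\delta$ from $C$. So $c$ is in the interior of $C$. As $F$ has full support, this cannot hold for two different convex signals.

To finish, choose one spanning signal for each target that has one, and let $n$ be the number chosen. Steps 1 and 2 bound the payoff, and Step 3 bounds the number of chosen signals that are convex.
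\end{proof}

For any $k\le K$, this instance has $\OPT_{\mathcal I}(K)\ge k\kappa$. A policy with at most $r$ non-convex signals has $n\le\min\{k,G+r\}$ in Lemma~\ref{lem:hard}. Its payoff is therefore at most
\[
\Big(\min\Big\{1,\frac{G+r}k\Big\}+O(\tau)\Big)\OPT_{\mathcal I}(K).
\]
Choosing the $k$ that attains $\rho_m(K,r)$, and then $\tau$ small, completes the proof of Theorem~\ref{thm:main}.\qed

\section{Price of Explainability under a Cell Budget}

We next charge the designer for every convex cell she draws. An \emph{$N$-cell policy} partitions $\Theta$ into at most $N$ convex cells and assigns a signal to each. Several cells may receive the same signal, and the receiver sees only the signal. Let $\PoE^{\mathsf{cell}}_m(K,N)$ be the worst-case ratio between the supremum payoff of $N$-cell policies with at most $K$ signals and $\OPT_{\mathcal I}(K)$.

\begin{theorem}\label{thm:cells}
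Let $m,K,N\ge1$.
\begin{itemize}
\item[(i)] $\PoE^{\mathsf{cell}}_m(K,N)=1$ if and only if $N\ge2K-\lceil K/(m+1)\rceil$.
\item[(ii)] If $N\le2K-2$, then $\PoE^{\mathsf{cell}}_m(K,N)\ge\lfloor N/2\rfloor/K$, with equality when $m\ge K-1$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Apply Lemma~\ref{lem:small} to any policy with at most $K$ signals, and then Lemma~\ref{lem:hinge} in each block. If $K'\le K$ signals remain, there are at least $\lceil K'/(m+1)\rceil$ blocks, each with a one-cell signal. So the number of cells is at most $2K'-\lceil K'/(m+1)\rceil\le2K-\lceil K/(m+1)\rceil$.

Conversely, take $k=K$ in Section~\ref{sec:upper}. A non-convex signal occupies at least two cells, so Lemma~\ref{lem:hard} gives $N\ge2n-G$. If $N<2K-G$, then $n\le K-1$, and the ratio is at most $1-1/K+O(\tau)$.

(ii) Let $j=\lfloor N/2\rfloor<K$. For the lower bound we may assume $j\ge1$. Given a policy with at most $K$ signals, let $J$ be its $j$ signals of largest contribution, or all its signals if it has fewer. Lemma~\ref{lem:keep} with $P=\Theta$ yields at most $j+1\le K$ signals and at most $(2j-1)+1\le N$ cells. It keeps at least $j/K$ of the payoff.

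Now let $m\ge K-1$ and take $k=K$ in Section~\ref{sec:upper}, so that $G=1$. Lemma~\ref{lem:hard} gives $N\ge2n-1$, and hence $n<K$. If $N=2n-1$, the $n$ signals occupy all the cells, so the prior mean is a convex combination of fewer than $K$ targets. This is impossible for small $\tau$, because the targets are then affinely independent and the prior mean $\sum_ip_{1,i}\mu_{1,i}$ gives positive weight to each. Thus $n\le\lfloor N/2\rfloor$, and we let $\tau\to0$.
\end{proof}

\section{Price of Explainability of Rectangular Policies}\label{sec:rect}

In this section the prior is uniform. A \emph{$K$-rectangular policy} partitions $\Theta$ into at most $K$ axis-aligned boxes and gives each box its own signal. Let $\PoE^{\mathsf{rect}}_m(K)$ be the infimum over $u$ of the ratio between the supremum payoff of these policies and $\OPT_{\mathcal I}(K)$. For $K\ge2$, Theorems~4.2 and~4.3 of \citet{CLTT26} state that
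\begin{equation}\label{eq:old}
\frac{\lfloor K/(1+4^m)\rfloor}{K\,2^m(3^m-1)(m+1)^{m+1}}\le\PoE^{\mathsf{rect}}_m(K)\le O\big(\sqrt m\,(2/e)^m\big).
\end{equation}

\begin{theorem}\label{thm:rect}
Under the uniform prior on $[0,1]^m$:
\begin{itemize}
\item[(i)] If $K\ge m+1$, then $\PoE^{\mathsf{rect}}_m(K)\ge5^{-m}/(2m+1)$. The boxes can be taken to be the leaves of a decision tree with axis-aligned cuts.
\item[(ii)] If $2\le K\le m$, then $\PoE^{\mathsf{rect}}_m(K)=0$.
\item[(iii)] If $K\ge2^m$, then $\PoE^{\mathsf{rect}}_m(K)\le(2/3)^m$.
\end{itemize}
\end{theorem}

Part (i) and the upper bound in \eqref{eq:old} give $\PoE^{\mathsf{rect}}_m(K)=2^{-\Theta(m)}$ as $m\to\infty$, uniformly over $K\ge m+1$. We prove (i) here, and (ii) and (iii) in Appendix~\ref{app:negative}. The proof uses a one-dimensional lemma, proved in Appendix~\ref{app:grid}.

\begin{lemma}\label{lem:grid}
There are four partitions of $(0,1)$ into countably many intervals, and for each of their intervals $I$ a function $f_I(x)=e^{\alpha_I+\beta_Ix}$ with $\int_0^1f_I\le1$, with the following property. For every $x\in(0,1)$, if $I$ is the interval containing $x$ in a uniformly random one of the four partitions, then
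\[
\mathbb E\big[\,2\operatorname{dist}(x,\partial I)\,f_I(x)\,\big]\ge1/5 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:rect}(i)]
Let $\pi$ have at most $K$ signals and $U(\pi)>0$. Its means lie in $(0,1)^m$.

\emph{Selecting boxes.}
Choose one of the four partitions uniformly and independently for each coordinate, and form the product grid. For a grid cell $C=\prod_jI_j$, put $f_C(\theta)=\prod_jf_{I_j}(\theta_j)$. This is the exponential of an affine function, so it is convex on all of $\Theta$. Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\sum_ip_if_C(\mu_i)\le\int_\Theta f_C(\theta)\dd\theta\le1 .
\end{equation}
For $\mu_i\in C$, let $V_i=\prod_j2\operatorname{dist}(\mu_{i,j},\partial I_j)$ be the volume of the largest box in $C$ centered at $\mu_i$. For each of the at most $K$ cells containing a mean, let $W_C=\max_{i:\mu_i\in C}u(\mu_i)V_i$. By \eqref{eq:jensen},
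\[
\sum_CW_C\ge\sum_C\sum_{i:\mu_i\in C}p_iu(\mu_i)\,V_if_C(\mu_i).
\]
By Lemma~\ref{lem:grid} and independence, the right side has expectation at least $5^{-m}U(\pi)$. Fix a grid with $\sum_CW_C\ge5^{-m}U(\pi)$.

Let $n=\lfloor K/(m+1)\rfloor\ge1$, so that $K\le n(m+1)+m\le n(2m+1)$. Among the cells with $W_C>0$, keep the $n$ with the largest $W_C$, or all of them if there are fewer. Their values sum to at least $5^{-m}U(\pi)/(2m+1)$.

\emph{Building the tree.}
Start from $\Theta$. While some leaf contains two kept cells, cut it along a grid hyperplane that separates them. No grid cell is cut. We end with at most $n$ leaves, each a box containing exactly one kept cell $C$. In that leaf, take the largest box centered at a mean $\mu_i$ attaining $W_C$. It has volume at least $V_i$ and posterior mean $\mu_i$, so it earns at least $W_C$. In every coordinate it reaches at least one face of the leaf, so at most $m$ further cuts isolate it. The final tree has at most $n(m+1)\le K$ leaves, and its other leaves earn a nonnegative payoff.
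\end{proof}

\section{Conclusions}

With an absolutely continuous prior and finitely many signals, the factor $m+1$ in the price of explainability comes entirely from requiring each signal to be a single convex set. A second piece per signal removes the loss, and Theorem~\ref{thm:main} gives the exact price when only $r$ signals may have one.

Three questions remain open here. Our two-piece construction uses a fixed-point theorem, and we give no polynomial-time algorithm for it. Theorem~\ref{thm:cells} does not determine the price of every cell budget when $m<K-1$. For rectangular policies with $K\ge2^m$, the base of the exponential is located only between $1/5$ and $2/3$.

\appendix

\section{Omitted Proofs in Section~\ref{sec:rect}}

\subsection{Proof of Lemma~\ref{lem:grid}}\label{app:grid}

For $s\in\{0,1,2,3\}$, partition $s$ cuts $(0,1)$ at $2^{-k}$ and $1-2^{-k}$ for all $k\ge1$ with $k\equiv s\pmod4$. Cut points are assigned to either side. Up to endpoints, its intervals are the following, for $k\equiv s\pmod 4$.
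\begin{itemize}
\item For $k\ge5$: the interval $I_k=[2^{-k},16\cdot2^{-k}]$ with $f_{I_k}(x)=\frac{2^k}5e^{-2^kx/5}$, and its mirror image about $1/2$ with the mirrored function.
\item For $k\in\{2,3,4\}$: the interval $I_k=[2^{-k},1-2^{-k}]$ with $f_{I_k}=1$.
\end{itemize}
Each function has integral at most $1$ over $[0,1]$.

By symmetry, let $x\le1/2$. For $x\in I_k$, the quantity $2\operatorname{dist}(x,\partial I_k)f_{I_k}(x)$ equals $2(x-2^{-k})$ if $k\le4$, and equals $\varphi(2^kx)$ if $k\ge5$, where
\[
\varphi(y)=\tfrac25\min\{y-1,\,16-y\}\,e^{-y/5}.
\]
The function $\varphi$ is log-concave on $(1,16)$, so its minimum over a closed subinterval is attained at an endpoint. Direct evaluation gives
\[
\varphi(2)>0.268,\quad\varphi(4)>0.539,\quad\varphi(5)>0.588,\quad\varphi(8)>0.565,\quad\varphi(10)>0.324 .
\]
The table lists intervals $I_k$ that contain $x$ and bounds the sum of their contributions. In the first row, $l$ is defined by $2^lx\in(2,4]$, which forces $l\ge5$.
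\begin{center}
\begin{tabular}{lll}
\toprule
Range of $x$ & Indices $k$ & Sum of contributions\\
\midrule
$(0,1/8]$ & $l,\ l+1$ & $\varphi(2^lx)+\varphi(2^{l+1}x)\ge0.268+0.539$\\
$(1/8,5/32]$ & $5,6$ & $\varphi(32x)+\varphi(64x)\ge0.539+0.324$\\
$(5/32,1/4]$ & $3,4,5$ & $(4x-3/8)+\varphi(32x)\ge0.25+0.565$\\
$(1/4,5/16]$ & $2,3,4,5$ & $(6x-7/8)+\varphi(32x)\ge0.625+0.324$\\
$(5/16,1/2]$ & $2,3,4$ & $6x-7/8\ge1$\\
\bottomrule
\end{tabular}
\end{center}
In each row the indices are distinct modulo $4$, so the intervals belong to different partitions. Every sum exceeds $4/5$, and the omitted contributions are nonnegative. Dividing by four proves the lemma.\qed

\subsection{Proof of Theorem~\ref{thm:rect}(ii) and (iii)}\label{app:negative}

We may take all boxes to be closed with nonempty interior.

(ii) Let $u$ be the indicator of $\mu=(\frac13,\dots,\frac13)$. Pooling a small cube centered at $\mu$ shows that $\OPT_{\mathcal I}(2)>0$. A rectangular policy with positive payoff has a box $B$ centered at $\mu$, and $B\subseteq[0,\frac23]^m$. The $m$ points $\mu+\frac12e_j$ lie outside $B$. A box containing two of them also contains their coordinatewise minimum $\mu$, so it overlaps $B$ in positive volume. Hence these points lie in $m$ different boxes, and the policy has at least $m+1$ boxes.

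(iii) We take the product of Example~2.1 of \citet{CLTT26}, which they adapt from \citet{ABSY23}. Let $u$ be the indicator of $\{\frac13,\frac23\}^m$. For each coordinate independently, report a bit that equals $1$ with probability $\theta_j$. This uses $2^m$ signals, all with means in $\{\frac13,\frac23\}^m$, so $\OPT_{\mathcal I}(K)=1$.

The payoff of a rectangular policy is the total volume of its boxes centered in $\{\frac13,\frac23\}^m$. In each such box, replace a side $[\frac13-d,\frac13+d]$ by $[0,3d]$, and a side $[\frac23-d,\frac23+d]$ by $[1-3d,1]$. Since $d\le\frac13$, the new box lies in $\Theta$, and its volume is $(3/2)^m$ times the old one. Any two of the old boxes have non-overlapping sides in some coordinate. Those sides have different centers, and their half-lengths satisfy $d+d'\le\frac13$. So the new sides do not overlap either. The new boxes therefore have total volume at most $1$, and the payoff is at most $(2/3)^m$.\qed

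\begin{thebibliography}{99}
\small

\bibitem[Arieli et~al.(2023)]{ABSY23}
I.~Arieli, Y.~Babichenko, R.~Smorodinsky, and T.~Yamashita. Optimal persuasion via bi-pooling. \emph{Theoretical Economics} 18(1), 2023.

\bibitem[Aurenhammer et~al.(1998)]{AHA98}
F.~Aurenhammer, F.~Hoffmann, and B.~Aronov. Minkowski-type theorems and least-squares clustering. \emph{Algorithmica} 20, 1998.

\bibitem[Bacchiocchi et~al.(2026)]{BCC26}
F.~Bacchiocchi, T.~Cesari, and R.~Colomboni. No extra signals needed: The uniform price of explainable information design. arXiv:2607.20364, 2026.

\bibitem[Bourne et~al.(2026)]{BGMN26}
D.~P. Bourne, T.~O. Gallou\"et, Q.~M\'erigot, and A.~Natale. Semi-discrete convex order and Laguerre tessellation fitting. arXiv:2606.29913, 2026.

\bibitem[Candogan and Strack(2021)]{CS21}
O.~Candogan and P.~Strack. Optimal disclosure of information to a privately informed receiver. arXiv:2101.10431, 2021.

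\bibitem[Chen et~al.(2026)]{CLTT26}
Y.~Chen, T.~Lin, W.~Tang, and J.~Tucker-Foltz. Explainable information design. arXiv:2508.14196, version of June 2026.

\bibitem[Dvoretzky et~al.(1951)]{DWW51}
A.~Dvoretzky, A.~Wald, and J.~Wolfowitz. Relations among certain ranges of vector measures. \emph{Pacific Journal of Mathematics} 1, 1951.

\bibitem[Ercan(2026)]{E26}
E.~Ercan. Vector balancing in convex order. arXiv:2609.38228, 2026.

\bibitem[Frost et~al.(2020)]{FMR20}
N.~Frost, M.~Moshkovitz, and C.~Rashtchian. ExKMC: Expanding explainable $k$-means clustering. arXiv:2006.02399, 2020.

\bibitem[Hochbaum and Maass(1985)]{HM85}
D.~S. Hochbaum and W.~Maass. Approximation schemes for covering and packing problems in image processing and VLSI. \emph{Journal of the ACM} 32(1), 1985.

\bibitem[Hua et~al.(2026)]{HST26}
D.~M. Hua, A.~Song, and S.~Tudose. On Talagrand's convexity conjecture. arXiv:2605.10908, 2026.

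\bibitem[Kamenica and Gentzkow(2011)]{KG11}
E.~Kamenica and M.~Gentzkow. Bayesian persuasion. \emph{American Economic Review} 101(6), 2011.

\bibitem[Kleiner et~al.(2021)]{KMS21}
A.~Kleiner, B.~Moldovanu, and P.~Strack. Extreme points and majorization: Economic applications. \emph{Econometrica} 89(4), 2021.

\bibitem[Kleiner et~al.(2024)]{KMSW24}
A.~Kleiner, B.~Moldovanu, P.~Strack, and M.~Whitmeyer. The extreme points of fusions. arXiv:2409.10779, 2024.

\bibitem[Makarychev and Shan(2022)]{MS22}
K.~Makarychev and L.~Shan. Explainable $k$-means: Don't be greedy, plant bigger trees! In \emph{STOC}, 2022.

\bibitem[Whitmeyer(2026)]{W26}
M.~Whitmeyer. Bins. arXiv:2609.27888, 2026.

\end{thebibliography}
\end{document}
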